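# The Price of Forgetting in Differentially Private Stochastic Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Several optimal algorithms for differentially private stochastic online learning are called forgetful, because they use each reward once and then delete it. A deleted reward can still affect later decisions. We ask what it costs to make this effect fade. On top of $\epsilon$-differential privacy, we require privacy loss at most $\epsilon a^{-\alpha}$ against an observer who starts watching $a$ rounds after the reward was generated.

For Bernoulli bandits and $\alpha<1$, the optimal asymptotic regret is exactly $1/(1-\alpha)$ times the optimal $\epsilon$-private regret, so it remains logarithmic in the horizon $T$. Now suppose the observer also knows the arms pulled up to the protected round, although these do not depend on the protected reward. For $0<\alpha<1$, the optimal regret with $K$ arms becomes
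$$(1+o(1))\,(1-\alpha)\,\frac{\sin(\pi\alpha)}{\pi\alpha}\cdot\frac{(K-1)\,T^{\alpha}\ln T}{\epsilon}$$
on every instance. Under full information, regret stays bounded against both observers, and we give matching upper and lower bounds. For $\alpha\ge1$, polynomial regret is unavoidable under either type of feedback.

## 1 Introduction

We consider a learning agent that repeatedly chooses one of $K$ actions and earns a stochastic reward. Under *bandit* feedback it sees only that reward. Under *full information* feedback it sees the rewards of all actions. When each round is a visit by a different person, as in advertising, the rewards are sensitive, and differential privacy limits what the agent's decisions reveal about any one of them.

This guarantee does not improve with time. It allows someone who first gains access to the system years after a visit to learn as much about that visit as someone who watched throughout.

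Hu, Huang, Mehta and Hegde (2021) gave three private algorithms that appear to offer more: Anytime-Lazy-UCB and Lazy-DP-TS for bandits, and RNM-FTNL for full information. All three are *forgetful*, in that each reward enters one noisy statistic, which is later discarded. Subsequent work asked whether this device is needed for low regret (Azize et al., 2025). We ask whether such algorithms really forget, and how fast a learner with low regret can forget.

**(I) Bandit setting.** Here deleting a reward does not end its effect. The reward influences which arms are pulled next, those pulls determine which data are collected, and so on. Moreover, an algorithm with logarithmic regret collects so few samples of a suboptimal arm that it must rely on very old ones.

**(II) Full information setting.** Here the data do not depend on the actions, and RNM-FTNL forgets exactly: the rewards of round $t$ have no effect from round $4t$ on. This wait is longer for later visitors, however. It is natural to seek a guarantee that depends only on the age of the reward.

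### 1.1 Preview of Results

Call an $\epsilon$-differentially private algorithm *$(\epsilon,\alpha)$-forgetful* if its actions from round $t+a$ on are $\epsilon a^{-\alpha}$-private with respect to round $t$. Call it *strongly* forgetful if this remains true when the actions of rounds $1,\dots,t$ are also revealed. Let $\Delta_j$ be the gap of action $j$, let $\Delta_{\min}$ be the least positive gap, and put
$$c_\alpha:=(1-\alpha)\frac{\sin(\pi\alpha)}{\pi\alpha}.$$
Let $C_\epsilon(\mu)\ln T$ be the lower bound of Azize et al. (2025) for $\epsilon$-private bandits, recalled in Section 2. For $0<\alpha<1$ we determine the optimal regret in all four cases.

| | Forgetful | Strongly forgetful |
|---|---|---|
| Bandit | $\sim\dfrac{C_\epsilon(\mu)}{1-\alpha}\ln T$ | $\sim c_\alpha\dfrac{K-1}{\epsilon}\,T^\alpha\ln T$ |
| Full information | $\Theta_\alpha\Big(\frac{\ln K}{\Delta_{\min}}+\Delta_{\min}\big(\frac{\ln K}{\epsilon\Delta_{\min}}\big)^{\frac1{1-\alpha}}\Big)$ | the same |

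The bandit entries hold on every instance, among algorithms that attain the stated power of $T$ on all instances. The full information entry is the worst case over instances with minimum gap $\Delta_{\min}$.

For example, making the privacy loss fade like $1/\sqrt a$ exactly doubles the bandit regret. In the strong sense, the same rate costs $(K-1)\sqrt T\ln T/(\pi\epsilon)$. The regret is already polynomial if the observer learns just one past action, the arm pulled in the protected round.

Two consequences concern the algorithms of Hu et al. First, no bandit algorithm with logarithmic regret is strongly forgetful at any vanishing rate. This includes Anytime-Lazy-UCB and Lazy-DP-TS. Second, a consistent private bandit algorithm that forgets in the way RNM-FTNL does has regret $\Omega(\ln^2T)$.

## 2 Problem Setting

### 2.1 Bandit and Full Information Settings

There are $K\ge2$ actions, called arms in the bandit setting. In round $t$ the agent plays $J_t\in[K]$, and the environment draws a reward vector $X(t)$ with independent entries $X_j(t)\sim\mathrm{Bernoulli}(\mu_j)$. The agent observes $X_{J_t}(t)$ under bandit feedback and $X(t)$ under full information. All algorithms are anytime.

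An *instance* is a vector $\mu\in(0,1)^K$ with a unique largest entry, which we label $\mu_1$ in the analysis. With $\Delta_j=\mu_1-\mu_j$, the regret is
$$\mathcal R(T)=\sum_{j}\Delta_jN_j(T),\qquad N_j(T):=\sum_{t\le T}\mathbb P\{J_t=j\}.$$
An algorithm is *consistent* if $\mathcal R(T)\le T^{o(1)}$ on every instance.

### 2.2 Privacy and Forgetting

Two laws are *$\beta$-close* if their probabilities of every event are within a factor $e^\beta$ of each other. Two fixed sequences of reward vectors are *$t$-neighbours* if they differ only in round $t$. Write $J_{\le t}=(J_1,\dots,J_t)$ and $J_{\ge s}=(J_s,J_{s+1},\dots)$.

**Definition 1.** An algorithm is *$\epsilon$-differentially private* ($\epsilon$-DP) if, for every $t$, the laws of $J_{\ge1}$ on any two $t$-neighbours are $\epsilon$-close.

**Definition 2.** Let $g$ be a positive function on the positive integers. An $\epsilon$-DP algorithm is *$g$-forgetful* if, for all $t,a\ge1$, the laws of $J_{\ge t+a}$ on any two $t$-neighbours are $g(a)$-close. It is *strongly $g$-forgetful* if the same holds for $(J_{\le t},J_{\ge t+a})$. When $g(a)=\epsilon a^{-\alpha}$, we write *(strongly) $(\epsilon,\alpha)$-forgetful*.

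For $\alpha=0$, both notions reduce to $\epsilon$-DP. We also use
$$\psi(\lambda;x,y):=-\lambda x-\ln\big(1-y+ye^{-\lambda}\big),\qquad d_\beta(x,y):=\max_{|\lambda|\le\beta}\psi(\lambda;x,y),$$
$$C_\epsilon(\mu):=\sum_{j\ne1}\frac{\Delta_j}{d_\epsilon(\mu_j,\mu_1)}.$$
The supremum of $\psi$ over all $\lambda$ is the Bernoulli relative entropy $\mathrm{kl}(x,y)$. By convex duality, $d_\beta(x,y)=\min_z\{\beta|z-x|+\mathrm{kl}(z,y)\}$, which is the divergence of Azize et al. (2025).

## 3 Background and Related Work

### 3.1 Learning Under Bandit Feedback

**Non-private learning.** Lai and Robbins (1985) determined the optimal coefficient of $\ln T$. Restarting is the simplest way to forget, and Besson and Kaufmann (2018) showed that geometrically spaced restarts do not preserve logarithmic regret. Our lower bounds do not assume that the algorithm restarts.

**Private learning.** Shariff and Sheffet (2018) proved that privacy costs $\Omega(K\ln T/\epsilon)$. Sajed and Sheffet (2019) and Hu et al. (2021) matched this order. Azize et al. (2025) proved the lower bound $C_\epsilon(\mu)\ln T$ and attained it up to any fixed factor above one. The case $\alpha=0$ of our results recovers their bound without this factor. Our Lemma 5 refines the change-of-measure bounds of Azize and Basu (2022) and Jourdan and Azize (2025). It allows a separate privacy level for each round and requires privacy for only part of the output.

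The closest work in technique is Luu (2026), on joint differential privacy. Luu hides each person's own arm and amplifies privacy by exploring at secret random times, which recovers the non-private coefficient of $\ln T$. We use the same source of amplification and the same broad outline of estimating, testing and falling back on fresh samples. The one-round-at-a-time comparison in Theorem 7(c) also has a counterpart there. Luu's guarantee does not depend on age. Making it do so requires cutting every long chain of influence.

### 3.2 The Full Information Setting

Without privacy, the optimal gap-dependent regret is $\Theta(\ln K/\Delta_{\min})$ (Mourtada and Gaïffas, 2019). With privacy, Hu et al. (2021) proved an additional lower bound of order $\ln K/\epsilon$. After progress by Wu and Wang (2025), Cesari and Colomboni (2026) matched it.

### 3.3 Other Notions of Forgetting

Definition 2 is close in spirit to privacy amplification by iteration (Feldman et al., 2018), where early samples are better protected because intermediate iterates are hidden. Decayed or expiring privacy (Bolot et al., 2011; Andersson et al., 2024) goes the other way and weakens the protection of old data. Age-dependent privacy (Zhang et al., 2022) protects the present state of a changing database when stale data are released.

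Immorlica et al. (2024) show that a limit on data retention need not erase the influence of old data. Cohen et al. (2026) use a prefix-forgetting condition in continual release, and Nguyen-Tang and Arora (2026) study unlearning in reinforcement learning. We know of no earlier regret bounds for a privacy loss that must decrease with age.

## 4 Optimal Forgetful Algorithms for the Bandit Setting

One algorithm, run with two parameter schedules, gives both upper bounds. In this section and Appendices B and C, asymptotic notation may hide dependence on $K,\epsilon,\alpha,\mu$. We write $\mathrm{Lap}(b)$ for centred Laplace noise of scale $b$.

**Importance of one-way information flow.** An optimal algorithm must adapt its exploration to the gaps. If it does so using all its past samples, each sample influences the next ones indefinitely. We therefore separate three kinds of samples.

- Small *pilots* have fixed sizes, and decide how much to explore in the next epoch.
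- *Deposits* are the samples so requested. They are stored for a limited time and used to test the apparent best arm.
- *Rescues* choose an arm afresh when a test fails.

Nothing flows back from deposits, tests or rescues into later pilots or deposits.

**Notation.** Epoch $q$ consists of rounds $\tau_q,\dots,\tau_{q+1}-1$. Its deposits are used in the tests at the ends of epochs $q,\dots,\ell(q)$, and carry noise $\mathrm{Lap}(1/\epsilon_{q,r})$ in test $r$. Put $\sigma_q:=\tau_{\ell(q+1)+3}$.

| | Schedule I, $\alpha\in[0,1)$ | Schedule II, $\alpha\in(0,1)$ |
|---|---|---|
| epoch start $\tau_q$ | $\lceil\exp(q^4)\rceil$ | $\lceil\exp(q^{4/5})\rceil$ |
| last test $\ell(q)$ | $\min\{q^2,\lfloor\alpha^{-1/4}(q-1)\rfloor-3\}$ | $\max\{r:\tau_r\le q^{1/10}\tau_q\}$ |
| deposit budget $\epsilon_{q,r}$ | $\epsilon$ | $\epsilon(\tau_{r+3}-\tau_q)^{-\alpha}$ |
| other budgets $\beta_q$ | $\epsilon$ | $\epsilon\sigma_q^{-\alpha}$ |
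| pilot size $m_q$ | $q^2$ | $\lceil q^{2/5}\tau_q^\alpha\rceil$ |
| largest size $M_q$ | $q^{10}$ | $\lceil q^3\tau_q^\alpha\rceil$ |
| base size $b_q$ | $\big(1+\frac1{\ln q}\big)\frac{q^4-(q-1)^4}{(1-\alpha)\epsilon}$ | $\big(1+\frac1{\ln q}\big)\frac{c_\alpha q^{4/5}(\tau_{q+1}^\alpha-\tau_q^\alpha)}{\epsilon}$ |
| separation $\kappa(x,y)$ | $d_\epsilon(x,y)/\epsilon$ | $y-x$ |
| threshold $h_r$ | $(r+4)^4$ | $(1-\alpha)r^{4/5}+r^{2/5}$ |

For $\alpha=0$, read $\ell(q)=q^2$. Fix $q_0\ge2$, depending only on $K,\epsilon,\alpha$, such that all $q\ge q_0$ satisfy
$$\ell(q)\ge q,\qquad m_q\le M_q,\qquad \nu_q:=\frac{6KM_q}{\tau_{q+1}-\tau_q}\le\frac12,$$
and, under Schedule I,
$$2e^\epsilon\nu_q\le\epsilon\sigma_q^{-\alpha}.\tag{1}$$
Condition (1) holds for large $q$ because $\sigma_q^\alpha\le2e^{q^4}$ and $\nu_q=O(q^{10}e^{-(q+1)^4})$. The epochs whose deposits enter test $r$ form the interval $\mathcal D_r:=\{q>q_0:q\le r\le\ell(q)\}$.

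### 4.1 Fading-Test

Samples are collected by *requests*. Cut $[0,1]$ into $3K$ equal slots, one for each kind of sample and each arm. In every round, draw a secret uniform variable $U_t\in[0,1]$.

A request of size $n\le M_q$ for arm $j$ in epoch $q$ *marks* round $t$ if $U_t$ lies in the initial segment of its slot of length $(n+n^{3/4})/(\tau_{q+1}-\tau_q)$. Arm $j$ is pulled in every round that the request marks. The request returns the sum of the first $n$ rewards so obtained, with any missing rewards counted as $1$. In unmarked rounds, the agent pulls a default arm $A_q$ and ignores the reward. A round is marked with probability at most $\nu_q$.

**Algorithm 1: Fading-Test**

Pull a fixed arm before round $\tau_{q_0}$, and use it as $A_{q_0},A_{q_0+1},A_{q_0+2}$. In each epoch $r\ge q_0$, serve the requests of Steps 1–3 simultaneously, then perform Steps 4–5. For $r=q_0$, perform only Step 1.

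1. **Pilot.** Request $m_r$ samples of each arm $j$. Add $\mathrm{Lap}(1/\beta_r)$ to the sum, divide by $m_r$ and clip to $[0,1]$, obtaining $\hat\mu_{j,r+1}$. Let $L_{r+1}\in\arg\max_j\hat\mu_{j,r+1}$.
2. **Deposit.** For each arm $j$, make a request of size
$$n_{j,r}=\min\big\{M_r,\ \lceil b_r/\kappa(\hat\mu_{j,r},\hat\mu_{L_r,r})\rceil\big\}.$$
Here $b_r/0=\infty$, so $n_{L_r,r}=M_r$. Add $\mathrm{Lap}(1/\epsilon_{r,r})$ to the sum, obtaining $Y_{j,r,r}$.
3. **Rescue.** If test $r-1$ failed, request $M_r$ samples of each arm and add $\mathrm{Lap}(1/\beta_r)$ to each sum. Let $A_{r+1}$ be the arm with the largest result.
4. **Aging.** For each $j$ and each $q\in\mathcal D_r\setminus\{r\}$, obtain $Y_{j,q,r}$ by adding independent noise to $Y_{j,q,r-1}$, so that its total noise is $\mathrm{Lap}(1/\epsilon_{q,r})$ (Fact 3). Delete the deposits of epochs outside $\mathcal D_r$.
5. **Test.** Let $z_r$ be $Y_{L_r,r,r}/M_r$ clipped to $[0,1]$, and define
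$$\Phi_{j,r}(\rho,z)=\sum_{q\in\mathcal D_r}n_{j,q}\,\psi\big(\rho\epsilon_{q,r};\,Y_{j,q,r}/n_{j,q},\,z\big).$$
Test $r$ passes if, for each $j\ne L_r$, some $\rho\in\{1/r,\dots,(r-1)/r\}$ has $\Phi_{j,r}(\rho,z_r)\ge h_r$. If it passes, set $A_{r+2}=L_r$.

We first give the privacy guarantee and then the regret guarantee.

**Theorem 3.** Algorithm 1 is $(\epsilon,\alpha)$-forgetful under Schedule I and strongly $(\epsilon,\alpha)$-forgetful under Schedule II.

*Proof sketch.* A reward from epoch $q$ has no effect from round $\sigma_q$ on. Before that time, Schedule I relies on the observer not knowing whether the round was marked. Schedule II does not need this secrecy, because its noise grows with the age of the deposit. The full proof is in Appendix B.1. ∎

**Theorem 4.** On every instance, Algorithm 1 satisfies
$$\limsup_{T\to\infty}\frac{\mathcal R(T)}{\ln T}\le\frac{C_\epsilon(\mu)}{1-\alpha}\quad\text{under Schedule I},$$
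$$\limsup_{T\to\infty}\frac{\mathcal R(T)}{T^\alpha\ln T}\le\frac{(K-1)c_\alpha}{\epsilon}\quad\text{under Schedule II}.$$

*Proof sketch.* The threshold makes the cost of wrong default arms negligible. The sizes $b_q$ make the evidence against each suboptimal arm, about $\sum_{q\in\mathcal D_r}b_q\epsilon_{q,r}$, slightly exceed the threshold. Rescues are therefore rare, and the deposits account for the leading term. The full proof is in Appendix B.2. ∎

### 4.2 Matching Lower Bounds

The main tool charges each pull only for the privacy budget it has with respect to the event under study.

**Lemma 5.** Fix a bandit algorithm, an arm $j$, a number $y\in(0,1)$, a set $\mathcal T\subseteq[T]$ and an event $F$ determined by $J_{\le T}$. Suppose that, for each $t\in\mathcal T$, the laws of $(J_{\le t},\mathbf 1_F)$ on any two $t$-neighbours are $\eta_t$-close. Let $P$ be the law under $\mu$, and let $Q$ be the law when arm $j$ instead has mean $y$ in the rounds of $\mathcal T$. Then
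$$\mathrm{kl}\big(P(F),Q(F)\big)\le\sum_{t\in\mathcal T}P\{J_t=j\}\,d_{\eta_t}(\mu_j,y).$$

**Theorem 6.** Consider a consistent $\epsilon$-DP bandit algorithm and any instance.

(a) If the algorithm is $(\epsilon,\alpha)$-forgetful with $0\le\alpha<1$, then $\liminf_T\mathcal R(T)/\ln T\ge C_\epsilon(\mu)/(1-\alpha)$.

(b) Suppose that, for some integer $c\ge2$ and all $t$, the law of $J_{\ge ct}$ is the same on any two $t$-neighbours. Then $\mathcal R(T)=\Omega(\ln^2T)$.

*Proof sketch.* In (a), the first $T^\alpha$ rounds together have only constant influence on decisions near round $T$. The usual amount of exploration must therefore occur between rounds $T^\alpha$ and $T$. The same holds between $T^{\alpha^2}$ and $T^\alpha$, and so on, which gives the factor $1+\alpha+\alpha^2+\cdots$. Part (b) is similar. See Appendix C.2. ∎

**Theorem 7.** Let $0<\alpha<1$. The following hold for every bandit algorithm and every instance.

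(a) Suppose the algorithm is strongly $(\epsilon,\alpha)$-forgetful and has regret at most $T^{\gamma+o(1)}$ on all instances, where $0\le\gamma<1$. Then
$$\liminf_{T\to\infty}\frac{\mathcal R(T)}{T^\alpha\ln T}\ge\frac{(K-1)(1-\gamma)}{\epsilon}\cdot\frac{\sin(\pi\alpha)}{\pi\alpha}.$$
In particular $\gamma\ge\alpha$, and for $\gamma=\alpha$ the bound matches Theorem 4.

(b) If the algorithm is consistent and strongly $g$-forgetful with $g(a)\to0$, then $\mathcal R(T)/\ln T\to\infty$.

(c) Suppose the algorithm has regret $o(T)$ on all instances. Suppose also that, for all $t,a$, the laws of $(J_t,J_{\ge t+a})$ on any two $t$-neighbours are $\epsilon a^{-\alpha}$-close. Then $\liminf_T\mathcal R(T)/T^\alpha\ge(K-1)(1-\alpha)/\epsilon$.

*Proof sketch.* By Lemma 5, a pull in round $t$ supplies at most about $\Delta_jg(s-t)$ units of evidence in round $s$. Almost every round $s\le T$ needs $(1-\gamma)\ln T$ units. For (a), we add these constraints with weights $(T+1-s)^{\alpha-1}$. The total weight of a pull is then bounded by a Beta integral that does not depend on when the pull occurred. See Appendix C.3. ∎

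## 5 Matching Upper and Lower Bounds Under Full Information

In this section the reward vectors may be i.i.d. from any law on $[0,1]^K$ with a unique best action. Observations cost nothing here, so a shrinking budget can be offset by more data. It suffices to change the noise scale in RNM-FTNL.

**Algorithm 2: Fading-FTNL**

Epoch $r\ge0$ consists of rounds $2^r,\dots,2^{r+1}-1$. Play any action in epoch $0$. At the end of epoch $r$, add independent $\mathrm{Lap}(2/\theta_r)$ noise to each action's total reward in that epoch, where $\theta_r=\epsilon2^{-\alpha(r+2)}$. Play the maximizer throughout epoch $r+1$.

**Theorem 8.** For $0<\alpha<1$, Algorithm 2 is strongly $(\epsilon,\alpha)$-forgetful. For every $T$,
$$\mathcal R(T)=O_\alpha\left(\frac{\ln K}{\Delta_{\min}}+\Delta_{\min}\Big(\frac{\ln K}{\epsilon\Delta_{\min}}\Big)^{1/(1-\alpha)}\right).\tag{2}$$

**Theorem 9.** Consider any $(\epsilon,\alpha)$-forgetful algorithm with full information.

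(a) Let $0<\alpha<1$, $K\ge4$ and $0<\Delta_{\min}<1/4$. For all sufficiently large $T$, some instance with minimum gap $\Delta_{\min}$ forces regret of the order in (2), up to a factor depending only on $\alpha$.

(b) If $\alpha\ge1$, the algorithm is not consistent.

*Proof sketch (of Theorems 8 and 9).* The total budget available to the decision in round $s$ is $\sum_{a<s}\epsilon a^{-\alpha}$. It must reach order $\ln K/\Delta_{\min}$ before the best action can be found. For $\alpha<1$, Algorithm 2 uses a constant fraction of it. For $\alpha\ge1$, it grows at most logarithmically. The full proofs are in Appendix D. ∎

Part (b) also applies to bandit algorithms, since they can be run under full information.

## 6 Conclusion

A private learner can let the privacy loss of each reward fade at any polynomial rate slower than $1/a$. Under full information its regret stays bounded. Under bandit feedback the price is exactly a factor $1/(1-\alpha)$ if past actions are unavailable to the observer, and it is polynomial in $T$ otherwise. Whether a system can forget cheaply thus depends on what happens to its log of actions, as well as to its rewards.

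Our bandit upper bounds are asymptotic, and the schedules were chosen for ease of proof rather than for practice. We have not obtained a forgetful algorithm with a finite-time bound like that of Anytime-Lazy-UCB. For the observer of Theorem 7(c), our bounds leave a gap of a factor $\ln T$.

# Appendix

Appendix A collects standard facts. Appendix B analyses Fading-Test, Appendix C proves the bandit lower bounds, and Appendix D treats full information.

## A Useful Facts

**Fact 1.** For $y\in[0,1]$, Hoeffding's lemma and Jensen's inequality give
$$\lambda(y-x)-\lambda^2/8\le\psi(\lambda;x,y)\le\lambda(y-x).$$
For $x<y$ it follows that $0<d_\beta(x,y)\le\beta(y-x)$, and that the maximizing $\lambda$ is positive. For $\lambda\ge0$, $\psi$ is nondecreasing in $y$. It is Lipschitz on $[-\epsilon,\epsilon]\times[-1,2]\times[0,1]$, so $d_\epsilon$ is Lipschitz on $[0,1]^2$.

**Fact 2.** Let $Z\sim\mathrm{Lap}(1/\beta)$. Then $\mathbb P\{|Z|>u\}=e^{-\beta u}$, and $\mathbb Ee^{\lambda Z}=(1-\lambda^2/\beta^2)^{-1}$ for $|\lambda|<\beta$. The laws of $Z$ and $Z+v$ are $\beta|v|$-close (Dwork and Roth, 2014).

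**Fact 3** (see Koufogiannis et al., 2016). Let $0<\beta'\le\beta$. If $Z\sim\mathrm{Lap}(1/\beta)$, $Z'\sim\mathrm{Lap}(1/\beta')$ and $B\sim\mathrm{Bernoulli}(1-(\beta'/\beta)^2)$ are independent, then $Z+BZ'\sim\mathrm{Lap}(1/\beta')$. This follows by multiplying characteristic functions.

**Fact 4.** $\mathrm{kl}(p,p')\ge p\ln(1/p')-\ln2$.

**Fact 5.** For $0<\alpha<1$, we have $\int_0^1v^{\alpha-1}(1-v)^{-\alpha}dv=\pi/\sin(\pi\alpha)$. Moreover,
$$\sum_{a=1}^{n-1}a^{-\alpha}(n-a)^{\alpha-1}\le\frac{\pi}{\sin(\pi\alpha)}.$$
Indeed, the summand is convex in $a$, so each term is at most its integral over $[a-\frac12,a+\frac12]$.

## B Proofs for Fading-Test

We regard all the aging increments of a deposit as drawn in the epoch in which the deposit is made. The first Laplace variable added to a request's sum is its *initial noise*.

### B.1 Proof of Theorem 3

Rewards before round $\tau_{q_0}$ are unused. Fix a round $t$ in epoch $q\ge q_0$ and two $t$-neighbours $x,x'$. The requests of epoch $q$ and the arm $A_q$ are determined by earlier epochs. Hence no action up to the end of epoch $q$ depends on the rewards of round $t$ or on the noise of that epoch's requests.

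**Step 1: Influence ends by round $\sigma_q$.** Fix all the algorithm's randomness. The rounds that a request marks depend only on its own size and on the variables $U_s$. The possible influences are therefore the following.

- A pilot sum from epoch $q$ affects $L_{q+1}$ and the deposits of epoch $q+1$, and through them tests up to $\ell(q+1)$.
- A deposit sum from epoch $q$ affects tests up to $\ell(q)\le\ell(q+1)$.
- A rescue sum from epoch $q$ affects only $A_{q+1}$.
- Test $r$ affects only the rescue in epoch $r+1$ and the arm $A_{r+2}$.

Thus $J_{\ge\sigma_q}$ is identical under $x$ and $x'$. In proving forgetfulness we may assume $t+a<\sigma_q$, which gives $\epsilon\sigma_q^{-\alpha}\le\epsilon a^{-\alpha}$.

**Step 2: Differential privacy.** Condition on all $U_s$ and on the noise of earlier epochs. This fixes $J_{\le t}$ and determines which request, if any, marks round $t$. If none does, the two runs coincide.

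Otherwise, condition also on all remaining noise except the initial noise of that request. All actions are then a fixed function of its noisy sum. The sum changes by at most $1$, and every budget is at most $\epsilon$. By Fact 2, the algorithm is $\epsilon$-DP.

**Step 3: Schedule II.** Keep the conditioning of Step 2. If the request is a pilot or a rescue, its budget is $\beta_q=\epsilon\sigma_q^{-\alpha}$, which suffices.

Suppose it is a deposit for arm $j$, and let $r\ge q$ be the least index with $\tau_{r+3}>t+a$. Tests $q,\dots,r-1$ affect no action from round $t+a$ on. If $r>\ell(q)$, there is nothing to prove.

Otherwise, stop conditioning on this deposit's aging increments up to test $r$. The pair $(J_{\le t},J_{\ge t+a})$ is then a fixed function of $Y_{j,q,r}$, whose noise is $\mathrm{Lap}(1/\epsilon_{q,r})$. Since $a<\tau_{r+3}-\tau_q$, we have $\epsilon_{q,r}\le\epsilon a^{-\alpha}$. This proves strong forgetfulness.

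**Step 4: Schedule I.** We use amplification by subsampling (Kasiviswanathan et al., 2011). Condition on $U_s$ for all $s\ne t$, and on all noise except the initial noise of the requests of epoch $q$. Let $\mathbf Y$ be the vector of their initial noisy sums. Then $J_{\ge t+1}$ is a fixed function of $\mathbf Y$, the same for $x$ and $x'$.

Let $\Lambda$ be the law of $\mathbf Y$ when round $t$ is unmarked. It is the same for $x$ and $x'$. Marking round $t$ changes one sum by at most $1$, since at most one reward enters the sum and one reward or padding value leaves it.

Let $p\le\nu_q\le\frac12$ be the probability that round $t$ is marked. Under both $x$ and $x'$, the law of $\mathbf Y$ lies between $(1-p)\Lambda$ and $(1+p(e^\epsilon-1))\Lambda$. By (1), the privacy loss is at most
$$\ln\frac{1+p(e^\epsilon-1)}{1-p}\le p(e^\epsilon-1)+2p\le2e^\epsilon\nu_q\le\epsilon\sigma_q^{-\alpha}.\qquad∎$$

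### B.2 Proof of Theorem 4

**Lemma 10.** Let $Y$ be the sum returned by a request of size $n$ for arm $j$, plus independent $\mathrm{Lap}(1/\beta)$ noise. Conditionally on all earlier epochs, for $\delta>0$ and $0\le\rho<1$,
$$\mathbb P\{|Y/n-\mu_j|>\delta\}\le e^{-\sqrt n/4}+2e^{-n\delta^2/2}+e^{-\beta n\delta/2},\tag{3}$$
$$\mathbb E\exp\big(n\,\psi(\rho\beta;Y/n,\mu_j)\big)\le(1-\rho^2)^{-1}.\tag{4}$$

*Proof.* The number of marked rounds is binomial with mean $n+n^{3/4}\le2n$. By the Chernoff bound, it is below $n$ with probability at most $e^{-\sqrt n/4}$.

Replace any padding values by fresh $\mathrm{Bernoulli}(\mu_j)$ variables. This gives a $\mathrm{Binomial}(n,\mu_j)$ variable that is at most the returned sum, and equal to it when there is no padding. Hoeffding's inequality and Fact 2 give (3). The same coupling gives $\mathbb Ee^{-\rho\beta Y}\le(1-\mu_j+\mu_je^{-\rho\beta})^n/(1-\rho^2)$, which is (4). ∎

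**Lemma 11.** Both schedules have the following properties as $r\to\infty$, for some $c>0$.

1. $\min\mathcal D_r\ge\sqrt r$, and $\epsilon_{q,r}\ge\beta_q$ for $q\in\mathcal D_r$.
2. $m_r=o(b_r)$, $b_r=o(M_r)$ and $M_{r+1}=O(r^7b_r)$.
3. $m_r=\Omega(r^2)$, $\beta_rm_r=\Omega(r^{3/10})$ and $\min\{\sqrt{M_r},\beta_rM_r\}/\ln\tau_{r+3}\to\infty$.
4. $r^{|\mathcal D_r|+1}e^{-h_r}\tau_{r+3}=o(b_r)$.
5. $B_r:=\sum_{q\in\mathcal D_r}b_q\epsilon_{q,r}\ge(1+1/\ln r)(1-O(r^{-c}))\,h_r$.

*Proof.* Write $q_*=\min\mathcal D_r$.

*Schedule I.* Properties 1–4 follow from $\ell(q)\le q^2$, $b_r=\Theta(r^3)$, $|\mathcal D_r|\le r$ and $h_r-\ln\tau_{r+3}=\Theta(r^3)$. Also $q_*\le\alpha^{1/4}r+O(\sqrt r)$. Telescoping gives
$$B_r\ge\Big(1+\frac1{\ln r}\Big)\frac{r^4-(q_*-1)^4}{1-\alpha}\ge\Big(1+\frac1{\ln r}\Big)\big(1-O(r^{-1/2})\big)h_r.$$

*Schedule II.* Here $\tau_{q+1}/\tau_q=1+\Theta(q^{-1/5})$. Consequently,
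$$b_q=\Theta(q^{3/5}\tau_q^\alpha),\qquad\sigma_q=O(q^{1/10}\tau_q),\qquad\beta_q=\Omega(q^{-1/10}\tau_q^{-\alpha}).$$
For large $r$ and $q\in\mathcal D_r$, we have $\tau_{r+3}\le\sigma_q$ and $q^{4/5}\ge r^{4/5}-\ln r$. Hence $|\mathcal D_r|=O(r^{1/5}\ln r)$. Properties 1–3 follow. The left side of Property 4 is at most $\exp(O(r^{1/5}\ln^2r)-r^{2/5})\,\tau_r^\alpha=o(b_r)$.

For Property 5, the fact that $q_*-1\notin\mathcal D_r$ gives $\tau_{q_*}=O(r^{-1/10}\tau_r)$. Put
$$s=\tau_{r+3}+\max_{q\in\mathcal D_r}(\tau_{q+1}-\tau_q)=(1+O(r^{-1/5}))\,\tau_r.$$
For $q\in\mathcal D_r$ and $u\in[\tau_q,\tau_{q+1}]$, we have $\tau_{r+3}-\tau_q\le s-u$. By Fact 5,
$$\sum_{q\in\mathcal D_r}\frac{\tau_{q+1}^\alpha-\tau_q^\alpha}{(\tau_{r+3}-\tau_q)^\alpha}\ge\int_{\tau_{q_*}}^{\tau_{r+1}}\frac{\alpha u^{\alpha-1}}{(s-u)^\alpha}\,du=\frac{\pi\alpha}{\sin(\pi\alpha)}-O\big(r^{-\alpha/10}+r^{-(1-\alpha)/5}\big).$$
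Multiplying by $(1+1/\ln r)\,c_\alpha(r^{4/5}-\ln r)$ gives a lower bound on $B_r$. Since $h_r=(1+O(r^{-2/5}))(1-\alpha)r^{4/5}$, Property 5 follows. ∎

**Lemma 12.** $\tau_{r+3}\,\mathbb P\{A_{r+2}\ne1\}=o(b_r)$.

*Proof.* If $A_{r+2}\ne1$, one of the following occurs.

- A rescue takes place in epoch $r+1$, and one of its noisy means errs by at least $\Delta_{\min}/2$.
- $L_r\ne1$ and $z_r>\mu_1$. Then the noisy mean of a deposit of size $M_r$ errs by at least $\Delta_{\min}$.
- $L_r\ne1$, $z_r\le\mu_1$ and test $r$ passes. By monotonicity of $\psi$, some $\rho$ in the grid then has $\Phi_{1,r}(\rho,\mu_1)\ge h_r$.

By (3) and Properties 1 and 3, the first two events have probability $o(1/\tau_{r+3})$.

For the third, each size $n_{1,q}$ is determined before epoch $q$. Applying (4) one epoch at a time gives
$$\mathbb Ee^{\Phi_{1,r}(\rho,\mu_1)}\le(1-\rho^2)^{-|\mathcal D_r|}\le r^{|\mathcal D_r|}.$$
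By Markov's inequality and a union bound over $\rho$, the event has probability at most $r^{|\mathcal D_r|+1}e^{-h_r}$. Now apply Property 4. ∎

For $j\ne1$, put $\kappa_j=\kappa(\mu_j,\mu_1)>0$. Let $E_r$ be the event that, for all $q\in\mathcal D_r$ and all arms $j$, both $\hat\mu_{j,q}$ and $Y_{j,q,r}/n_{j,q}$ are within $q^{-1/10}$ of $\mu_j$.

**Lemma 13.** $\mathbb P(E_r^c)\le\exp(-\Omega(r^{1/10}))$. For large $r$, on $E_r$, test $r$ passes and $n_{j,r}=(1+o(1))\,b_r/\kappa_j$ for all $j\ne1$.

*Proof.* Take $r$ large, so that every $q\in\mathcal D_r$ is large by Property 1. By (3) and Property 3, the pilot estimates $\hat\mu_{j,q}$ have the required accuracy except with probability $\exp(-\Omega(q^{1/5}))$.

When they do, $L_q=1$. Fact 1 and Property 2 then give
$$n_{j,q}=(1+O(q^{-1/10}))\,b_q/\kappa_j\qquad(j\ne1).\tag{5}$$
In particular, all deposits of epoch $q$ have size at least $m_q$. The same probability bound therefore holds for their noisy means in test $r$. A union bound over $q\in\mathcal D_r$ proves the first claim.

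On $E_r$, all these estimates, including $z_r$, have error $O(r^{-1/20})$. Fix $j\ne1$. We claim that one $\rho$ in the grid satisfies, for all $q\in\mathcal D_r$,
$$\psi\big(\rho\epsilon_{q,r};Y_{j,q,r}/n_{j,q},z_r\big)\ge(1-O(r^{-1/20}))\,\epsilon_{q,r}\kappa_j.\tag{6}$$

- Under Schedule I, choose $\rho\epsilon$ within $\epsilon/r$ of the maximizer defining $d_\epsilon(\mu_j,\mu_1)$, and use the Lipschitz property.
- Under Schedule II, choose $\rho=1-1/r$. Use the lower bound in Fact 1 together with $\epsilon_{q,r}\le\epsilon(\tau_{r+3}-\tau_r)^{-\alpha}=O(1/r)$.

By (5), (6) and Property 5, $\Phi_{j,r}(\rho,z_r)\ge(1-O(r^{-1/20}))B_r\ge h_r$ for large $r$. ∎

*Proof of Theorem 4.* Fix $j\ne1$. Charge to index $r$ the pulls of $j$ made by the pilot and deposit of epoch $r$, the rescue of epoch $r+1$, and the default arm of epoch $r+2$.

The size $n$ of a request is fixed before its epoch, and the request marks $n+n^{3/4}$ rounds in expectation. By Lemmas 11–13, the expected charge is at most
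$$2m_r+(1+o(1))\frac{b_r}{\kappa_j}+2(M_r+M_{r+1})\,\mathbb P(E_r^c)+\tau_{r+3}\,\mathbb P\{A_{r+2}\ne1\}=(1+o(1))\frac{b_r}{\kappa_j}.$$
If $T$ lies in epoch $r$, all but a bounded number of the pulls of $j$ up to round $T$ are charged to indices at most $r$. Hence
$$N_j(T)\le(1+o(1))\,\kappa_j^{-1}\sum_{q_0\le q\le r}b_q.$$

Under Schedule I, the sum is $(1+o(1))\,r^4/((1-\alpha)\epsilon)$, with $r^4\le\ln T$ and $\epsilon\kappa_j=d_\epsilon(\mu_j,\mu_1)$.

Under Schedule II, it is at most $(1+o(1))\,c_\alpha r^{4/5}\tau_{r+1}^\alpha/\epsilon$, with $r^{4/5}\le\ln T$, $\tau_{r+1}\sim T$ and $\kappa_j=\Delta_j$.

In both cases, multiplying by $\Delta_j$ and summing over $j$ gives the theorem. ∎

## C Proofs of the Bandit Lower Bounds

### C.1 Proof of Lemma 5

Fix $\xi\in\mathbb R$ and put $f=e^{\xi\mathbf 1_F}$. Let $H_t$ be the history of pulled arms and observed rewards through round $t$. Define the positive variables
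$$V_t=\mathbb E_Q[f\mid H_t],\qquad V_t^-=\mathbb E_Q[f\mid H_{t-1},J_t].$$
These are defined $P$-almost surely, because all means lie in $(0,1)$.

The law of $J_t$ given $H_{t-1}$ is the same under $P$ and $Q$. Jensen's inequality therefore gives $\mathbb E_P\ln V_t^-\le\mathbb E_P\ln V_{t-1}$. Likewise, if $J_t\ne j$ or $t\notin\mathcal T$, the observed reward has the same conditional law under both, and $\mathbb E_P[\ln V_t\mid H_{t-1},J_t]\le\ln V_t^-$.

Now suppose $J_t=j$ and $t\in\mathcal T$. Let $v_0,v_1$ be the values of $V_t$ when the observed reward is $0$ or $1$. Take two reward sequences that agree with $H_{t-1}$ and differ only in the entry for arm $j$ in round $t$. They give the same probability to the action prefix $J_{\le t}$. By hypothesis, the conditional expectations of $f$ given this prefix are within a factor $e^{\eta_t}$. Averaging over the later reward vectors under $Q$ shows that $\lambda:=\ln(v_0/v_1)$ satisfies $|\lambda|\le\eta_t$.

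Since $V_t^-=(1-y)v_0+yv_1$,
$$\mathbb E_P[\ln V_t-\ln V_t^-\mid H_{t-1},J_t]=\psi(\lambda;\mu_j,y)\le d_{\eta_t}(\mu_j,y).$$
Summing over $t\le T$ and using $V_T=f$ gives
$$\xi P(F)-\ln\mathbb E_Qe^{\xi\mathbf 1_F}\le\sum_{t\in\mathcal T}P\{J_t=j\}\,d_{\eta_t}(\mu_j,y).$$
The supremum of the left side over $\xi$ is $\mathrm{kl}(P(F),Q(F))$. ∎

In the next two proofs, fix $j\ne1$ and $y\in(\mu_1,1)$. Let $P$ be the law under $\mu$, and let $P'$ be the law under the instance $\mu'$ obtained by replacing $\mu_j$ with $y$.

### C.2 Proof of Theorem 6

Let $s=\lceil T/2\rceil$. Let $F$ be the event that arm $j$ is pulled in fewer than half of the rounds $s,\dots,T$. Consistency and Markov's inequality give $P(F)\to1$ and $P'(F)\le T^{-1+o(1)}$. For $m<s$, let $Q$ be the law when the instance is $\mu$ through round $m$ and $\mu'$ afterwards.

(a) Take $m=\lfloor T^\alpha\rfloor$. The event $F$ depends only on $J_{\ge s}$. Changing the first $m$ reward vectors one at a time gives
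$$Q(F)\le\exp\big(\epsilon m(s-m)^{-\alpha}\big)P'(F)\le T^{-1+o(1)}.$$
Apply Lemma 5 with $\mathcal T=\{m+1,\dots,T\}$ and $\eta_t=\epsilon$. With Fact 4, this yields
$$N_j(T)-N_j(m)\ge\frac{(1-o(1))\ln T}{d_\epsilon(\mu_j,y)}.\tag{7}$$
Thus $\zeta:=\liminf_TN_j(T)/\ln T$ is either infinite or satisfies $\zeta\ge\alpha\zeta+1/d_\epsilon(\mu_j,y)$. Solve for $\zeta$, let $y\downarrow\mu_1$, multiply by $\Delta_j$ and sum over $j$.

(b) Take $m=\lfloor T/(2c)\rfloor$. Then $Q(F)=P'(F)$, so (7) holds again. Apply it repeatedly, replacing $T$ by $m$, until the horizon falls below $\sqrt T$. This takes $\Omega(\ln T)$ steps, and each contributes $\Omega(\ln T)$ pulls. ∎

### C.3 Proof of Theorem 7

Write $p_s=P\{J_s=j\}$ and $p'_s=P'\{J_s\ne j\}$. For a strongly $g$-forgetful algorithm, apply Lemma 5 with $F=\{J_s\ne j\}$, $\mathcal T=[s-1]$ and $\eta_t=g(s-t)$. Facts 1 and 4 give
$$I_s:=(y-\mu_j)\sum_{t<s}g(s-t)\,p_t\ \ge\ (1-p_s)\ln(1/p'_s)-\ln2.$$
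Suppose the regret is at most $T^{\gamma+o(1)}$ on all instances, and fix $0<\delta<1-\gamma$. Then $\sum_{s\le T}(p_s+p'_s)\le T^{\gamma+o(1)}$. All but $o(T)$ rounds $s\le T$ therefore have $p_s+p'_s\le T^{\gamma-1+\delta}$. Uniformly over these rounds,
$$I_s\ge(1-\gamma-\delta-o(1))\ln T.\tag{8}$$

(a) Put $w_s=(T+1-s)^{\alpha-1}$. The total weight is $(1+o(1))T^\alpha/\alpha$, and any $k$ rounds have weight at most $k^\alpha/\alpha$. The exceptional rounds thus have weight $o(T^\alpha)$. By (8) and Fact 5,
$$(1-\gamma-\delta-o(1))\frac{T^\alpha\ln T}{\alpha}\le\sum_{s\le T}w_sI_s\le\epsilon(y-\mu_j)\frac{\pi}{\sin(\pi\alpha)}N_j(T).$$
Take the lower limit, let $\delta\downarrow0$ and $y\downarrow\mu_1$, and sum over $j$.

(b) Use $\gamma=0$ and add the inequalities (8) without weights. This gives $N_j(T)\sum_{a\le T}g(a)=\Omega(T\ln T)$. The sum is $o(T)$, so $N_j(T)/\ln T\to\infty$.

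(c) Fix $t<s$. Draw the rewards before round $t$ from $\mu$ and those after round $t$ from $\mu'$. The probability of $\{J_t\ne j,\,J_s=j\}$ does not depend on $X_j(t)$.

Let $u_i$ be the probability of $\{J_t=j,\,J_s=j\}$ when $X_j(t)=i$. Then $u_0,u_1\le p_t$, and they are within a factor $\exp(\epsilon(s-t)^{-\alpha})$ of each other. Hence $|u_1-u_0|\le\epsilon(s-t)^{-\alpha}p_t$.

Changing the mean of arm $j$ one round at a time therefore gives
$$P'\{J_s=j\}-P\{J_s=j\}\le\epsilon(y-\mu_j)\sum_{t<s}(s-t)^{-\alpha}p_t.$$
Summing over $s\le T$ yields $T-o(T)\le\epsilon(y-\mu_j)N_j(T)\,T^{1-\alpha}/(1-\alpha)$. Let $y\downarrow\mu_1$ and sum over $j$. ∎

## D Proofs for Full Information

Write $\Delta=\Delta_{\min}$.

### D.1 Proof of Theorem 8

**Privacy.** A reward vector in epoch $r$ affects only the action selected at the end of that epoch. Given the noise of the other actions, action $j$ is selected exactly when its own noise exceeds a threshold. Changing one reward vector moves this threshold by at most $2$. By Fact 2, the selection is $\theta_r$-DP, and $\theta_r\le\epsilon$.

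The selected action is played only before round $2^{r+2}$. It is therefore visible in $(J_{\le t},J_{\ge t+a})$ only if $a<2^{r+2}$, in which case $\theta_r\le\epsilon a^{-\alpha}$.

**Regret.** Let $G_r$ be the gap of the action selected at the end of epoch $r$, and put $n=2^r$. Suppose an action with gap at least $x$ beats action $1$. Then either the centred difference of their totals or the difference of their noise is at least $nx/2$. Hoeffding's inequality, Fact 2 and $\theta_rn\ge\epsilon n^{1-\alpha}/4$ give
$$\mathbb P\{G_r\ge x\}\le Ke^{-nx^2/8}+Ke^{-\epsilon xn^{1-\alpha}/32}.$$

For $u>0$ and $0<p\le1$, put $N=(2\ln K/u)^{1/p}$. Then
$$\sum_{r\ge0}2^r\min\{1,Ke^{-u2^{rp}}\}\le2N+\sum_{2^r>N}2^r\,2^{-(2^r/N)^p}=O_p(N).$$
Apply this with $p=1$ and with $p=1-\alpha$. Writing $\bar x=\max\{x,\Delta\}$, we obtain
$$\mathcal R(T)\le1+\int_0^1\sum_r2^{r+1}\,\mathbb P\{G_r\ge\bar x\}\,dx\le1+O_\alpha\left(\int_0^1\Big[\frac{\ln K}{\bar x^2}+\Big(\frac{\ln K}{\epsilon\bar x}\Big)^{\frac1{1-\alpha}}\Big]dx\right).$$
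Both exponents exceed $1$, so integration gives (2). ∎

### D.2 Proof of Theorem 9

Let $P_0$ be the law when all rewards are independent $\mathrm{Bernoulli}(1/2)$ variables. Let $P_i$ be the law when the mean of action $i$ is raised to $1/2+\Delta$. Fix an event determined by $J_s$, and pass from $P_0$ to $P_i$ one round at a time.

At round $t<s$, let $v_0,v_1$ be the probabilities of the event given $X_i(t)=0$ and $X_i(t)=1$. They are within a factor $e^{g(s-t)}$ of each other, where $g(a)=\epsilon a^{-\alpha}$. Unless both vanish, this step multiplies the probability by
$$1+2\Delta\,\frac{v_1-v_0}{v_1+v_0}\in\big[1-\Delta g(s-t),\ 1+\Delta g(s-t)\big],\tag{9}$$
because $\tanh(u/2)\le u/2$ for $u\ge0$.

(a) By (9),
$$\frac1K\sum_iP_i\{J_s=i\}\le\frac1K\exp\Big(\frac{\epsilon\Delta(s-1)^{1-\alpha}}{1-\alpha}\Big).$$
The right side is at most $K^{-1/2}\le1/2$ whenever
$$s-1\le s_*:=\Big(\frac{(1-\alpha)\ln K}{2\epsilon\Delta}\Big)^{1/(1-\alpha)}.$$
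For $T\ge s_*+1$, some $P_i$ therefore forces regret at least $\Delta s_*/2$. This is the second term of (2).

The first term is Proposition 4 of Mourtada and Gaïffas (2019): for $K\ge4$, $\Delta<1/4$ and $T\ge\ln K/(16\Delta^2)$, every algorithm has regret $\Omega(\ln K/\Delta)$ on some instance with minimum gap $\Delta$. The larger of the two terms is at least half their sum.

(b) Choose $\Delta<1/4$ with $\epsilon\Delta\le1/4$. Since $g(a)\le\epsilon/a$, (9) gives
$$P_i\{J_s\ne i\}\ge(eT)^{-2\epsilon\Delta}P_0\{J_s\ne i\}\qquad(s\le T).$$
Some action $i$ has $\sum_{s\le T}P_0\{J_s\ne i\}\ge T/2$ for infinitely many $T$. At those horizons, the regret under $P_i$ is at least $\frac12\Delta T(eT)^{-2\epsilon\Delta}=\Omega(\sqrt T)$. The algorithm is therefore not consistent. ∎
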